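# Why Do Only Perfect Causal Models Yield Unbiased Forecasts? A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent fits a directed acyclic graph to the true distribution of some non-constant, real-valued variables. He observes one of them and forecasts each of the others. Spiegler (2016, 2020) showed that the forecasts are correct on average, for every full-support distribution, if and only if the graph is perfect. I give a short, self-contained proof. Sufficiency is a single induction along the graph. Necessity follows from one explicit distribution, a product of two factors, one of which the agent's model erases. The proof makes no use of equivalent graphs or of limits, and it treats discrete and continuous variables together.

## 1 Introduction

A forecaster who has the wrong model will make mistakes. For many economic purposes, what matters is whether these mistakes have a direction. If they average out, then an opponent who gains from underestimation, say, cannot expect to profit from them.

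Spiegler (2016, 2020) settled this question for agents whose models are directed acyclic graphs (DAGs). Call a DAG *perfect* when any two parents of a node are linked. The agent's forecasts are correct on average under every full-support distribution exactly when his DAG is perfect.

The original argument rests on the theory of equivalent DAGs.[^1] Its "if" half uses three results: Verma and Pearl's (1991) characterization of equivalence, the fact that any clique of a perfect DAG is ancestral in some equivalent DAG, and a lemma on ancestral cliques from a companion paper (Spiegler (2017)). Its "only if" half has three cases. One appeals again to the imported results, and the other two use different limits of nearly degenerate binary distributions. A further step extends the conclusion beyond binary variables.

The proof in this paper needs none of these ingredients. The following example contains its main idea.

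*Example 1.1: An erased factor*

Take the DAG $a\rightarrow\pi\leftarrow y$ from Spiegler's monetary example, where the variables stand for policy, inflation and output. Let each variable take the values $\pm\frac12$, and suppose that the true distribution is

$$p(a,\pi,y)=\tfrac18\,(1+ay)\,(1+a\pi+a\pi y)$$

The first bracket describes the correlation between $a$ and $y$. The second describes how $\pi$ depends on them. The agent estimates this dependence correctly, but he takes $a$ and $y$ to be independent. His belief is therefore the same expression with the first bracket erased:

$$p_R(a,\pi,y)=\tfrac18\,(1+a\pi+a\pi y)$$

All three variables have mean zero under $p_R$. The same is true of $a$ and $y$ under $p$, but the true mean of $\pi$ is $\frac1{64}$.

If the agent observes $a$ or $y$, his inflation forecast averages to zero, which is too low. If he observes $\pi$, he estimates $a$ to be $\pi/4$. This averages to $\frac1{256}$, which is too high.

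The same formula works for every imperfect DAG and for general sets of values, once each variable in the brackets is replaced with a bounded, centered function of it.

*Plan of the paper*

Section 2 sets up the model. Section 3 states the theorem and proves it. Section 4 records two by-products of the proof and discusses earlier work.

## 2 The Model

Let $N$ be a finite set of nodes that includes $0$. Each node $l$ represents a variable $x_l$, whose set of values $X_l\subseteq\mathbb R$ has at least two elements.[^2] The set $X_l$ may be finite, countably infinite or an interval. In the last case, probabilities are read as densities, sums as integrals, and identities as holding almost everywhere. Write $x=(x_l)_{l\in N}$ and $x_M=(x_l)_{l\in M}$ for $M\subseteq N$. An *objective distribution* $p$ is a strictly positive distribution over $x$ under which every variable has a finite mean.

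The agent's causal model is a DAG $R$ over $N$, and $R(l)$ denotes the set of parents of $l$. Fitting $R$ to $p$ yields the belief

$$p_R(x)=\prod_{l\in N}p(x_l\mid x_{R(l)})\tag{1}$$

Expectations under $p$ and $p_R$ are written $E_p$ and $E_R$. The agent sees the signal $x_0$, and his forecast of $x_l$ is $E_R(x_l\mid x_0)$.

**Definition 1** *The DAG $R$ **induces unbiased forecasts** if, for every objective distribution $p$ and every $l\in N$,*

$$\sum_{x_0}p(x_0)\,E_R(x_l\mid x_0)=E_p(x_l)\tag{2}$$

I refer to the left-hand side of (2) as the *average forecast* of $x_l$.

**Definition 2** *A **v-collider** is a configuration $i\rightarrow j\leftarrow k$ in which $i$ and $k$ are distinct and unlinked. A DAG without v-colliders is **perfect**.*

*Does the equilibrium condition matter?*

In Spiegler's formulation, $p$ also covers variables outside $N$, among them the forecasts $e_l$. His Condition 1 requires that $e_l=E_R(x_l\mid x_0)$ with probability one. However, (1) and (2) involve only the marginal of $p$ over the variables in $N$. Any such marginal can be extended so as to meet the condition, by defining $e_l$ through this very equation. Definition 1 is therefore equivalent to his.

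## 3 General Analysis

Both halves of the proof use the law of iterated expectations, in the following form:

$$p_R(x_0)\equiv p(x_0)\quad\Longrightarrow\quad\sum_{x_0}p(x_0)\,E_R(x_l\mid x_0)=E_R(x_l)\tag{3}$$

**Proposition 1 (Spiegler (2016, Proposition 3))** *In the model of Section 2, perfection of $R$ is necessary and sufficient for $R$ to induce unbiased forecasts.*

**Proof.** (**If**). List the nodes so that parents come before their children. Under (1), the variables are drawn in this order, each $x_l$ according to $p(x_l\mid x_{R(l)})$. Hence,[^3]

$$p_R(x_l,x_{R(l)})=p(x_l\mid x_{R(l)})\,p_R(x_{R(l)})\tag{4}$$

I show by induction along the list that $p_R$ and $p$ have the same marginal over $\{l\}\cup R(l)$. By (4), it is enough to show that they agree over $R(l)$. This is trivial when $R(l)$ is empty. Otherwise, let $m$ be the last parent of $l$ in the list. Every other parent of $l$ precedes $m$ and, by perfection, is linked to $m$. It is therefore a parent of $m$. Thus $R(l)\subseteq\{m\}\cup R(m)$, and the two distributions agree over this set by the inductive hypothesis.

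In particular, $p_R(x_l)\equiv p(x_l)$ for every $l$, including $l=0$. Now (3) gives (2).

(**Only if**). Let $i\rightarrow j\leftarrow k$ be a v-collider. For each $l\in N$, fix a strictly positive distribution $\nu_l$ over $X_l$ with a finite mean. Translating $x_l$ shifts both sides of (2) equally, so we may take this mean to be zero. Let $\nu=\prod_l\nu_l$, and write $\langle\cdot\rangle$ for expectation under $\nu$. For $l=i,j,k$, choose a function $f_l=f_l(x_l)$ such that

$$|f_l|\le\tfrac12,\qquad\langle f_l\rangle=0,\qquad\langle x_lf_l\rangle>0\tag{5}$$

For instance, $f_l=\frac12\left[\mathbf 1(x_l>0)-\nu_l(x_l>0)\right]$ will do, because $x_l$ is non-constant and has mean zero. The last inequality in (5) implies $\langle f_l^2\rangle>0$. Define

$$p(x)=\nu(x)\,(1+f_if_k)\,(1+f_if_j+f_if_jf_k)\tag{6}$$

Both brackets are positive and bounded. Because each $f_l$ has mean zero, summing out variables gives

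$$p(x_i,x_k)=\nu_i\nu_k\,(1+f_if_k),\qquad p(x_j)=\nu_j\,(1+\delta f_j),\qquad p(x_l)=\nu_l\ \text{ for } l\neq j\tag{7}$$

where $\delta=\langle f_i^2\rangle\langle f_k^2\rangle>0$. (For the middle identity, multiply out the brackets in (6). Only the terms $1$ and $f_i^2f_jf_k^2$ survive summation over $x_i$ and $x_k$.) Thus, $p$ is an objective distribution.

Let us fit $R$ to $p$. Each variable outside $\{i,j,k\}$ is independent of all the others jointly. It contributes the factor $\nu_l$ to (1), and it can be dropped wherever it appears as a parent. Within $\{i,j,k\}$, the nodes $i$ and $k$ have no parents, since they are unlinked and $R$ is acyclic. They contribute $\nu_i$ and $\nu_k$. Finally, $j$ contributes $p(x_j\mid x_i,x_k)=\nu_j(1+f_if_j+f_if_jf_k)$. Therefore,

$$p_R(x)=\nu(x)\,(1+f_if_j+f_if_jf_k)\tag{8}$$

Summing out variables again, we obtain $p_R(x_l)=\nu_l$ for every $l$, and $p_R(x_i\mid x_j)=\nu_i(1+f_if_j)$.

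If $j\neq0$, then $p_R(x_0)=\nu_0=p(x_0)$. By (3), the average forecast of $x_j$ is $E_R(x_j)=0$. But by (7), $E_p(x_j)=\delta\langle x_jf_j\rangle>0$.

If $j=0$, the forecast of $x_i$ is $\langle x_if_i\rangle f_j$. By (7), its average is $\delta\langle x_if_i\rangle\langle f_j^2\rangle>0$. But $E_p(x_i)=0$.

In either case, (2) fails. ■

Each product term in (6) has one job. The term $f_if_k$ is the correlation that the agent overlooks. The term $f_if_jf_k$ makes the mean of $x_j$ sensitive to that correlation, so that he underestimates $x_j$. The term $f_if_j$ is needed only when $x_j$ is the signal. In that case, high signals arrive more often than the agent expects, and he reads each of them as evidence that $x_i$ is high.

The identity of the biased variable has to depend on the signal. To see this, let $R$ consist of the v-collider alone. When the signal is $x_i$, the forecasts of $x_i$ and $x_k$ are unbiased for every $p$, because $p_R(x_i,x_k)=p(x_i)p(x_k)$. When the signal is $x_j$, the forecast of $x_j$ is exact.

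## 4 Discussion

I close with two consequences of the proof and an account of its sources.

### 4.1 Forecasts without a Signal

Spiegler (2016, Section 7.1) also considers an agent who observes nothing. He deduces from the ancestral-clique lemma that $E_R(x_l)=E_p(x_l)$ for every $l$ and $p$ exactly when $R$ is perfect. This variant is contained in the proof above. The induction shows that a perfect DAG preserves the marginal of every variable. For an imperfect DAG, the distribution (6) gives $E_R(x_j)=0<E_p(x_j)$.

### 4.2 Bias near Independence

The conditions in (5) continue to hold when each $f_l$ is multiplied by $t\in(0,1]$. As $t\rightarrow0$, the ratio $p/\nu$ tends uniformly to one. Moreover, $\nu$ was an arbitrary objective distribution with independent variables. Thus, when $R$ is imperfect, every such distribution can be approximated by distributions that produce biased forecasts. Of course, the bias itself vanishes in the limit.

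### 4.3 Related Literature

The theorem is Spiegler's. So are two steps that I have retained: the use of (3), and the device of making all variables outside one v-collider independent.

The property behind the "if" half, that a perfect DAG preserves marginals over cliques, appears in Spiegler (2017). Its undirected counterpart is classical in the theory of decomposable models, where induction along a perfect ordering is a standard technique (see Lauritzen (1996)). I claim no novelty for that property or that technique. The point of this half is that a few lines of induction, carried out in the agent's own DAG, replace all the results on equivalent DAGs.

The new ingredient is the distribution (6), together with its use as a single exact counterexample for all imperfect DAGs, signals and sets of values. Its building blocks are familiar. Multiplying a product density by one plus products of bounded, centered functions is the construction behind the Sarmanov family (see Lee (1996)). For binary variables, it is also the form of Bahadur's (1961) expansion.

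Perfection has since been used in other settings. Eliaz et al. (2019) connect it with the preservation of variances in recursive linear models. Antler and Spiegler (2024) use perfect DAGs to model consumers whose inferences from prices are unbiased on average. Ambuehl et al. (2026) survey the wider literature on subjective causal models.

[^1]: Result numbers, and my description of the original argument, refer to the version of June 29, 2016. That version cites the companion paper in its 2015 working-paper form.

[^2]: This assumption is implicit in the original statement, which would fail without it. If $x_k$ is constant, the imperfect DAG $i\rightarrow j\leftarrow k$ reproduces every distribution exactly. The restriction to countable sets and intervals is only for convenience. The proof is unchanged when each $X_l$ is a Borel set with a $\sigma$-finite reference measure that is not concentrated on one point.

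[^3]: To verify (4) algebraically, sum (1) over the variables that follow $l$, starting from the last. Each summation removes one factor. Then sum over the variables that precede $l$ and are not its parents, none of which appears in $p(x_l\mid x_{R(l)})$.
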